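# Routing Evenly Spread Robots on Half-Full Grids in Diameter Plus Constant Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rubik Table planners solve multi-robot path planning (MRPP) on an obstacle-free $m_1\times m_2$ grid, $m_1\ge m_2$, by shuffling rows, then columns, then rows again. For evenly spread robots at density up to $\frac12$, this takes about $m_1+2m_2$ steps, up to $1.5$ times the diameter of the grid. We show that the excess can be removed for *every* assignment of goals to robots. If the intermediate columns are chosen by stable matchings, each row phase needs only half of its time.

More precisely, let $m_2\ge4$ and let all starts and goals lie in $\lceil m_2/2\rceil$ evenly spaced columns. Our polynomial-time algorithm returns a plan of makespan at most $m_1+m_2+40$, and some assignments need $m_1+m_2-3$ steps. Configurations that can be moved into these columns in $r$ steps cost $2r$ more. For random instances of any fixed density up to $\frac12$ with $m_2\ge\ln m_1$, the optimality ratio tends to $1$ with high probability. For evenly spread robots at density $\frac12<\rho\le1-2/m_2$, the makespan is $m_1+2\rho m_2+O(1)$. In the worst case, no row–column–row plan improves on this by more than $O(\sqrt{m_2})$.

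## I. Introduction

This paper studies labeled multi-robot path planning (MRPP), also called multi-agent path finding [1], on an obstacle-free grid with $m_1$ rows and $m_2\le m_1$ columns. The objective is the makespan, which is NP-hard to minimize even in this setting [2].

Guo and Yu [3], [4] showed that dense instances nevertheless admit short plans in polynomial time. They first spread the robots evenly and then apply the three phases of the Rubik Table algorithm [5]. On random instances of density up to $\frac12$, the makespan is $m_1+2m_2+o(m_1)$. The diameter of the grid is $m_1+m_2-2$, so their factor of $1.5$ comes from paying for the rows twice. The extra phase cannot simply be dropped, because all robots of one row may be bound for the same column.

We show that both row phases can instead be halved. Call a configuration *$(\rho,r)$-balanced* if $r$ steps suffice to move its robots, in any order, into $\lceil\rho m_2\rceil$ evenly spaced columns. Our algorithm, RTS (Rubik Table with Stable matchings), is deterministic and runs in polynomial time. We prove the following.

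- For $m_2\ge4$, any two $(\frac12,r)$-balanced configurations and any assignment between them, RTS has makespan at most $m_1+m_2+2r+40$. For bounded $r$, this is worst-case optimal up to an additive constant (Theorem 8).
- For $(\rho,r)$-balanced configurations with $\frac12\le\rho\le1-2/m_2$, the makespan is at most $m_1+2\lceil\rho m_2\rceil+2r+39$ (Theorem 8).
- Row–column–row plans need $m_1+2\rho m_2-O(\sqrt{m_2})$ steps in the worst case. Thus $\frac12$ is exactly the largest density at which such plans guarantee $m_1+m_2+o(m_2)$ (Proposition 11).
- For random start and goal sets of fixed density at most $\frac12$, with $m_2\ge\ln m_1$, with high probability *all* assignments are solved in $m_1+m_2+o(m_2)$ steps. For a random assignment, the optimality ratio tends to $1$ (Theorem 9).
- On $k$-dimensional grids with odd sides, robots on a sublattice of density about $2^{1-k}$ are routed within the diameter plus $28k$ steps (Corollary 10).

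The main idea is short. If each row phase may move a robot by only half the width of the grid, then a robot going from the left wall to the right wall can use only a few central columns. However, few robots in its start row or its goal row are closer to a wall than it is. We let every row give priority to its robots nearest a wall. At density $\frac12$, each robot then has more usable columns than competitors of higher priority. The two rows of a robot may rank it very differently, and stable matchings reconcile the rankings.

The guarantees have two limits. They concern the worst assignment, so an instance whose goals are all close to their starts may have a much shorter plan. They also need balanced configurations, and we do not settle whether $m_1+m_2+o(m_1)$ steps suffice on a fully occupied grid.

**Related work.** Constant-factor approximations for arbitrary grid instances, with large constants, appear in [2], [6]. The closest work is [3] and its journal version [4]. Besides the bound above, [4] gives $3m_1+4m_2+o(m_1)$ for arbitrary instances up to density $\frac12$, and $4m_1+8m_2$ at any density. The idea of choosing the matchings so as to shorten the first and last phases is due to [3], which pursues it by integer programming and bottleneck assignment without a guarantee. One-way lanes are also used there.

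Three-phase routing is classical for product networks [7] and for routing by matchings [8]. In store-and-forward packet routing on an $n\times n$ mesh, $2n+O(1)$ steps are attainable with constant queues [9], [10], and even with queues of size two [11]. A processor in that model serves four two-way links at once and may hold several packets, so those schedules are not robot plans.

Coloring edges from lists by repeated stable matchings [12] is Galvin's method [13], developed further in [14]. Lemma 5 below is his argument. Lemma 2 is a standard type of zero–one analysis of odd–even transposition sort [15]; see also [16]. Our contribution is the ranking that makes Galvin's method halve the row phases, the resulting trade-off with density, and its execution by robots with constant overhead.

**Organization.** Sec. II defines the problem and the table model. Sec. III shows how robots shuffle the lines of a table at full speed. Sec. IV presents RTS and its guarantees. Sec. V proves lower bounds, and Sec. VI discusses open questions.

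## II. Preliminaries

### A. Multi-Robot Path Planning on Grids

The vertices of the grid are the pairs $(y,x)$ with row $1\le y\le m_1$ and column $1\le x\le m_2$. The robots have distinct starts and distinct goals. In each step, every robot waits or moves to an adjacent vertex. Two robots may not occupy the same vertex or cross an edge in opposite directions at the same time. As in [2]–[4], a robot may enter a vertex that another is leaving.

The *makespan* of a plan is its number of steps. A plan run backward is again a plan. We use the following known result only on small blocks.

**Lemma 1** (Block Rearrangement [2, Lemma 2 in the arXiv version]). *On an $H\times W$ grid with $H,W\ge3$, any instance has a plan of makespan $O(H+W)$, computable in polynomial time.*

### B. Balanced Configurations

For integers $1\le J\le m$, let
$$Z(J,m)=\{\lceil jm/J\rceil:1\le j\le J\}.$$
For $0\le a\le m$, exactly $\lfloor aJ/m\rfloor$ elements of this set are at most $a$. Hence every interval $I$ of $\ell$ consecutive integers in $[1,m]$ satisfies
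$$\ell J/m-1<|I\cap Z(J,m)|<\ell J/m+1.\tag{1}$$

Let $K_\rho$ be the set of all vertices in the columns $Z(\lceil\rho m_2\rceil,m_2)$. For even $m_2$, the set $K_{1/2}$ consists of the even columns. A configuration is **$(\rho,r)$-balanced** if some plan of makespan at most $r$ moves all its robots into $K_\rho$. They need not fill $K_\rho$. Finding such a plan is an unlabeled problem, solvable by network flow in time polynomial in $m_1$ and $r$ [17].

The balanced configurations of [3] have at most three robots in each cell of a partition into $3\times3$ cells. By (1) and Lemma 1, they are $(\frac12,O(1))$-balanced. So are configurations with at most two robots in each cell of a partition into $2\times2$ cells, since these robots can move directly into the right column of their cell.

### C. Rubik Tables and Rounds

A *table* has $M$ rows and $N$ columns, and each cell holds at most one item. Items have distinct start cells and distinct goal cells. An assignment of a column $u(e)$ to every item $e$ is *proper* if items with the same start row receive different columns, and so do items with the same goal row.

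A proper assignment gives three phases [5], [7]. Each item moves along its start row to column $u(e)$, along that column to its goal row, and along that row to its goal. If every row contains at most $k$ starts and at most $k$ goals, then any $k$ columns admit a proper assignment. This is Kőnig's edge-coloring theorem for the bipartite multigraph of start rows and goal rows.

A *line* is a row or a column. In one *round* on a line, some pairs of cells $(j,j+1)$ exchange their contents, where $j$ must have a prescribed parity. The parity alternates between rounds. Items on a line, with distinct targets on that line, can be *routed in $h$ rounds* if $h$ rounds bring them to their targets for either initial parity. This property is unchanged when starts and targets are interchanged.

## III. Shuffling Lines at Full Speed

We first bound the number of rounds that a partly occupied line needs. For a line of $N$ cells and $1\le s,\theta<N$, let $R^+(s,\theta)$ count the items with start at most $s$ and target greater than $\theta$. Let $R^-(s,\theta)$ count those with start greater than $s$ and target at most $\theta$.

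**Lemma 2** (Short Line Shuffle). *A line of $N$ cells can always be routed in $N$ rounds. It can be routed in $h$ rounds if, for all $s$ and $\theta$,*
$$\begin{aligned}2R^+(s,\theta)&\le h+s-\theta&&\text{whenever }R^+(s,\theta)>0,\\2R^-(s,\theta)&\le h+\theta-s&&\text{whenever }R^-(s,\theta)>0.\end{aligned}\tag{2}$$

*Proof.* Put virtual items in the empty cells and give them the unused targets in left-to-right order. Run odd–even transposition sort on the targets. For a fixed $\theta$, replace targets greater than $\theta$ by $1$ and the others by $0$. This replacement commutes with the sort, so it suffices to bound the sorting time of each resulting binary string.

Number the ones from the right and the zeros from the left. Equal symbols keep their order. Call $(i,j)$ an *inversion* if the $i$th one starts to the left of the $j$th zero. Its *predecessors* are those of $(i-1,j)$ and $(i,j-1)$ that are inversions.

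An inversion without predecessors is adjacent initially, and is exchanged in round $1$ or $2$. Any other inversion becomes adjacent when its last predecessor is exchanged. That exchange uses a pair of cells overlapping the pair that the inversion now occupies. The two pairs have opposite parities, so the inversion is exchanged in the next round.

Follow last predecessors back from $(i,j)$ to an inversion $(i_0,j_0)$ that initially occupies cells $s$ and $s+1$. Let $A\ge1$ be the initial number of ones in cells up to $s$, and $B\ge1$ the initial number of zeros beyond $s$. Then $i-i_0\le A-1$ and $j-j_0\le B-1$. Hence $(i,j)$ is exchanged by round
$$2+(i-i_0)+(j-j_0)\le A+B\le N.$$

There are $\theta$ zeros in total, so $B=\theta-s+A$. Since virtual items are in order, $A$ and $B$ cannot both count a virtual item. If $A$ counts none, then $A=R^+(s,\theta)$ and $A+B=2A+\theta-s\le h$. Otherwise $B=R^-(s,\theta)$ and $A+B=2B+s-\theta\le h$. ∎

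Robots cannot exchange places directly. One spare row nevertheless lets them carry out a round on every row of a table in a single step, even if the table is full. From now on, identify a table with $M=m_1-1$ and $N=m_2-1$ with the grid minus its last row and last column.

**Lemma 3** (Shared Lanes). *Suppose all robots are in the table and each table row can be routed in $h$ rounds. Then the robots can carry out all these routings simultaneously in $h+2$ steps. The same holds for columns.*

*Proof.* Declare odd grid rows eastbound and even grid rows westbound. Table row $i$ uses grid rows $i$ and $i+1$, one in each direction. In round $t$, let it exchange pairs $(j,j+1)$ with $j\equiv t+i\pmod2$.

We maintain the following placement. Before round $t$, the robot representing cell $(i,j)$ is in grid column $j$. It is on the eastbound lane of table row $i$ if $j\equiv t+i$, and on the westbound lane otherwise. If its cell takes part in an exchange, the robot advances one vertex along its lane. If not, it moves vertically to the other lane. In both cases the placement is correct for round $t+1$.

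Robots of one table row are in different columns. Table rows whose indices differ by at least two use disjoint grid rows. Before round $t$, a robot of table row $i$ is at a vertex $(y,j)$ with
$$y+j\equiv t+i+1\pmod2,$$
so robots of adjacent table rows are on different checkerboard colors. Thus no two robots share a vertex.

Horizontal edges are used in one direction only. In any round, the edge between $(i,j)$ and $(i+1,j)$ is used only by the robot representing cell $(i,j)$. Thus no two robots cross an edge in opposite directions.

One step creates the initial placement, since each robot either stays or increases its row by one. All movers go in the same direction and the resulting positions are distinct, so this step is collision-free. One step of the opposite kind returns the robots to the table. Columns are symmetric. ∎

It remains to clear the spare row and column.

**Lemma 4** (Entering the Table). *Let $\frac12\le\rho\le1-2/m_2$, $J=\lceil\rho m_2\rceil$ and $\Delta=J+1$. Robots in $K_\rho$ can be moved in four steps into the columns $Z(\Delta,N)$ of the table.*

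*Proof.* We have $N/2\le\Delta\le N$. Put $z_t=\lceil tN/\Delta\rceil$. In row $y$, slide the robot in the $j$th column of $K_\rho$ to column $z_j$ if $j<y$, and to column $z_{j+1}$ otherwise.

Since $j/\Delta\le j/J\le(j+1)/\Delta$, both choices $t\in\{j,j+1\}$ satisfy
$$|tN/\Delta-jm_2/J|\le N/\Delta+1\le3.$$
So every robot slides by at most three vertices. Starts and targets have the same order in each row, and moving straight to the targets at unit speed preserves that order strictly. Hence three steps suffice.

The vertex $(j,z_j)$ is now empty for each $j\le J$. In the fourth step, for each such $j$, all robots in column $z_j$ and rows greater than $j$ decrease their row by one. Since $m_1>J$, the robots of the last row were all in columns $z_1,\dots,z_J$, so that row becomes empty. ∎

## IV. Solving MRPP with Stable Matchings

### A. Rubik Tables with Short Row Phases

We need two standard tools. The first finds a proper assignment when each item may use only certain columns.

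**Lemma 5** (Ranked Lists, after Galvin [13]). *Rank the items of every start row $1,2,\dots$, with $1$ best, and do the same in every goal row. Let $p(e)$ and $q(e)$ be the two ranks of item $e$. If each item has a list $L(e)$ of at least $p(e)+q(e)-1$ columns, then a proper assignment with $u(e)\in L(e)$ can be found in polynomial time.*

*Proof.* Process the columns one at a time. The *candidates* for column $u$ are the unassigned items whose lists contain $u$. Run the Gale–Shapley procedure on them. As long as some start row has no standing offer and has a candidate not yet rejected, it offers its best such candidate to that item's goal row. Each goal row keeps the best offer it has received and rejects the others. At the end, assign $u$ to the kept items. They have distinct start rows and distinct goal rows.

Suppose a candidate $e$ is not kept. If $e$ was rejected, its goal row keeps a better item. If $e$ was never offered, a better item of its start row is kept. In either case, column $u$ goes to an item that outranks $e$ in one of its two rows. There are at most $p(e)+q(e)-2$ such items, and each is assigned only once. So $e$ cannot be passed over for every column of its list. ∎

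The second tool selects a fraction of the items evenly in all rows at once.

**Lemma 6** (Even Selection). *For rational $\mu\in[0,1]$, one can mark items in polynomial time so that, in every start row and every goal row, and for every $j$, the $j$ leftmost items include $\lfloor\mu j\rfloor$ or $\lceil\mu j\rceil$ marked ones.*

*Proof.* Give each item a start node and a goal node, joined by an arc. For each start row, add a directed path from a common source through its start nodes from right to left. For each goal row, add a path through its goal nodes from left to right, ending at a common sink.

Send flow $\mu$ along every item arc. The path arc entering the $j$th leftmost start node of a row then carries $\mu j$, as does the path arc leaving the $j$th leftmost goal node. By flow integrality, there is an integral flow that rounds every arc value up or down. Mark the items whose arcs carry $1$. The claim follows from flow conservation. ∎

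We can now prove the central statement. With $\Delta=\lceil N/2\rceil$, it says that the two row phases together take only a constant longer than one ordinary row shuffle.

**Theorem 7** (Stable Rubik Table Theorem). *Let $\Delta$ be an integer with $N/2\le\Delta\le N$. Suppose all starts and goals in an $M\times N$ table lie in the columns $Z(\Delta,N)$. A proper assignment $u$ can be found in polynomial time such that every start row can be routed to its assigned columns in $\Delta+12$ rounds, and so can every goal row. The three phases therefore take at most $M+2\Delta+24$ rounds.*

*Proof.* Put $w=N-\Delta$ and $k=N-2w$. Call the first $w$ and the last $w$ columns *outer*. Call the remaining $k$ columns $w+1,\dots,\Delta$ *central*. Note that $w/N\le\frac12$.

*Step 1: splitting the items.* Apply Lemma 6 with $\mu=w/\Delta$. Call the marked items outer and the others central. Each start or goal row has at most $\Delta$ items. It therefore has at most $w$ outer items and at most $\Delta-w=k$ central items.

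Any $j$ consecutive items of a row include at most $\mu j+2$ outer items and at most $(1-\mu)j+2$ central items. By (1), any $\ell$ consecutive cells of a start or goal row thus contain
$$\text{at most }\frac wN\ell+3\text{ outer items and at most }\frac kN\ell+3\text{ central items.}\tag{3}$$
Assign the central items properly to the central columns by Kőnig's theorem.

*Step 2: assigning the outer items.* The *depth* of column $x$ is $\delta(x)=\min(x,N+1-x)$. In each start row, rank the outer items by increasing depth of their starts, breaking ties arbitrarily. In each goal row, rank them by increasing depth of their goals.

Let an outer item $e$ have start column $x$ and goal column $x'$. The cells of depth at most $\delta(x)$ are covered by two intervals of length $\delta(x)$, and likewise for $x'$. By (3),
$$p(e)\le\min\{w,\ \delta(x)+6\},\qquad q(e)\le\min\{w,\ \delta(x')+6\}.\tag{4}$$

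Let $L(e)$ consist of the outer columns within distance $\Delta+6$ of both $x$ and $x'$. Consider a right outer column $\Delta+i$, where $1\le i\le w$. No cell lies more than $w\le\Delta$ to its right, so it belongs to $L(e)$ whenever $i\le\min(x,x')+6$. The left outer columns are symmetric. Hence
$$|L(e)|\ge\min\{w,\ \min(x,x')+6\}+\min\{w,\ N+1-\max(x,x')+6\}.$$
If $x\le x'$, then by (4) the first term is at least $p(e)$ and the second is at least $q(e)$. If $x>x'$, the first is at least $q(e)$ and the second is at least $p(e)$. Thus $|L(e)|\ge p(e)+q(e)$, and Lemma 5 assigns the outer items properly. The two kinds of items use disjoint sets of columns, so the whole assignment is proper.

*Step 3: routing a row.* Fix a start row, with the assigned columns as targets. We check (2) for $h=\Delta+12$. Suppose $R^+=R^+(s,\theta)>0$.

If $\theta\ge\Delta$, every counted item is outer. It moves by at most $\Delta+6$, so it starts in the interval $(\theta-\Delta-6,\,s]$. By (3),
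$$2R^+\le(s-\theta+\Delta+6)+6=h+s-\theta.$$

If $\theta<\Delta$, write $R^+=R_o+R_c$ for the outer and central items counted. By (3), $R_o\le ws/N+3$ and $R_c\le ks/N+3$. Also $R_c\le\Delta-\theta$, because these central items have distinct targets in $(\theta,\Delta]$. Using each bound on $R_c$ once, and $2w+k=N$, we get
$$2R^+\le2\Big(\frac{ws}N+3\Big)+\Big(\frac{ks}N+3\Big)+(\Delta-\theta)=\Delta+9+s-\theta.$$

This check used only (3), the displacement bound for outer items, and the location of the central columns. All three are invariant under the reflection $x\mapsto N+1-x$, so the condition on $R^-$ holds too. They hold equally for goal rows. Lemma 2 now gives $\Delta+12$ rounds for each row phase and $M$ rounds for the column phase. ∎

### B. The RTS Algorithm

Algorithm 1 combines the table solution with the motions of Sec. III.

> **Algorithm 1: RTS**
>
> **Input:** $(\rho,r)$-balanced start and goal configurations, and an assignment between them.
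>
> 1. Compute a plan $P_S$ that moves the starts into $K_\rho$ and then into the table (Lemma 4). Compute such a plan $P_G$ for the goals.
> 2. Give each robot the table start reached from its start under $P_S$, and the table goal reached from its goal under $P_G$.
> 3. Choose intermediate columns by Theorem 7 with $\Delta=\lceil\rho m_2\rceil+1$.
> 4. Return $P_S$, followed by the three table phases (Lemma 3), followed by $P_G$ run backward.

**Theorem 8** (Makespan for Arbitrary Assignments). *Let $m_1\ge m_2\ge4$ and $\frac12\le\rho\le1-2/m_2$. For any $(\rho,r)$-balanced start and goal configurations and any assignment between them, RTS computes a plan of makespan at most*
$$m_1+2\lceil\rho m_2\rceil+2r+39$$
*in time polynomial in $m_1$ and $r$. For $\rho=\frac12$ this is at most $m_1+m_2+2r+40$, while some instances with $r=0$ need $m_1+m_2-3$ steps.*

*Proof.* Each of $P_S$ and $P_G$ takes at most $r+4$ steps. By Theorem 7 and Lemma 3, each row phase takes at most $\Delta+14$ steps, and the column phase takes at most $M+2=m_1+1$. With $\Delta=\lceil\rho m_2\rceil+1$, these add up to the stated bound.

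The computation consists of three network flows, one bipartite edge coloring, at most $m_2$ stable matchings, and the line sorts. All take polynomial time.

For the lower bound, the first column of $K_{1/2}$ is at most $2$ and its last column is $m_2$. Send a robot between two opposite corners of $K_{1/2}$. ∎

### C. Random Configurations and Higher Dimensions

Random configurations are balanced. Their randomness is needed for nothing else, so an adversary may choose the assignment after seeing both sets.

**Theorem 9** (Random Configurations). *Fix $0<\alpha<1$, and let $m_1\to\infty$ with $m_1\ge m_2\ge\ln m_1$. Let the start and goal sets be independent uniformly random sets of $\lfloor\alpha m_1m_2\rfloor$ vertices. With probability $1-O(m_1^{-2})$, RTS solves every assignment between them with makespan at most*
$$\begin{cases}m_1+m_2+O(\sqrt{\log m_1})&\text{if }\alpha<\frac12,\\m_1+2\alpha m_2+O(\sqrt{m_2}\,\log^{1/4}m_1)&\text{if }\alpha\ge\frac12,\end{cases}$$
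*where the constants may depend on $\alpha$. If $\alpha\le\frac12$ and the assignment is also uniformly random, the plan is $(1+o(1))$-optimal with high probability.*

*Proof.* Let $b$ be an integer with $3\le b\le m_2$, and suppose
$$\rho\ge\alpha+\frac{1+\sqrt{2\ln m_1}}b.\tag{5}$$
Partition the grid into blocks whose sides lie in $[b,2b)$. By (1), an $H\times W$ block contains at least $\rho HW-H$ vertices of $K_\rho$. Both $H$ and $\sqrt{HW}$ are at most $HW/b$, so by (5) this number is at least $\alpha HW+\sqrt{2HW\ln m_1}$.

By Hoeffding's inequality for sampling without replacement [18], the block contains more starts than this with probability at most $m_1^{-4}$. The same holds for goals. There are at most $m_1^2$ blocks. So, with probability at least $1-2m_1^{-2}$, Lemma 1 applied in all blocks at once shows that both sets are $(\rho,O(b))$-balanced.

For $\alpha<\frac12$, take $\rho=\frac12$ and $b=\Theta(\sqrt{\log m_1})$ large enough for (5). For $\alpha\ge\frac12$, take $b=\lceil\sqrt{m_2}\,\ln^{1/4}m_1\rceil$ and equality in (5), which gives $(\rho-\alpha)m_2=O(b)$. Since $m_2\ge\ln m_1$, both choices have $b=o(m_2)$ and $\rho\le1-2/m_2$ for large $m_1$. Theorem 8 gives the two bounds.

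Finally, a uniformly random instance with $\Theta(m_1m_2)$ robots needs $m_1+m_2-o(m_1)$ steps with high probability [3, Sec. III]. This gives the last claim. ∎

The row phases of Theorem 7 do not depend on how the rows are arranged in space, so the theorem can be applied recursively.

**Corollary 10** ($k$-Dimensional Grids). *Consider an $m_1\times\dots\times m_k$ grid, $k\ge2$, with odd sides $m_i\ge3$. Suppose every start and goal $(x_1,\dots,x_k)$ has $x_1<m_1$ and $x_2,\dots,x_k$ even. Then every assignment has a plan of makespan at most $\sum_i(m_i-1)+28k$, computable in time polynomial in the size of the grid.*

*Proof.* Use the table with sides $N_i=m_i-1$. Treat its lines along axis $k$ as rows, and apply Theorem 7 with $\Delta=N_k/2$. The first and last phases take $N_k+24$ rounds together. Between them, each hyperplane with fixed $x_k$ holds an instance of the same form in dimension $k-1$. Solve these in parallel by recursion. Dimension one takes $N_1$ rounds.

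This gives $2k-1$ phases and $\sum_iN_i+24(k-1)$ rounds. Execute each phase by Lemma 3 in the parallel planes spanned by its axis and one other axis. This adds two steps per phase. ∎

In three dimensions, the makespan is $m_1+m_2+m_3+O(1)$ at density about $\frac14$. For comparison, [4] obtains $m_1+2m_2+2m_3+o(m_1)$ for random instances at density $\frac13$.

## V. Limits of Row and Column Phases

We first show that the coefficient $2\rho$ in Theorem 8 cannot be lowered by a better choice of intermediate columns or by better shuffles.

A plan is *row–column–row with tolerance $b$* if its time can be divided into three consecutive periods with the following property. Within the first period, and within the last, the row of each robot varies by at most $b$. Within the middle period, its column varies by at most $b$. For $r=0$, RTS has tolerance $1$.

**Proposition 11** (Three-Phase Lower Bound). *Let $\frac12\le\rho\le1$ and $1\le b\le m_2/16$. There is an instance with starts and goals in $K_\rho$ for which every row–column–row plan with tolerance $b$ has makespan at least $m_1+2\rho m_2-O(\sqrt{bm_2})$.*

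*Proof.* Put $J=\lceil\rho m_2\rceil$ and $q=\lceil\sqrt{bm_2}\rceil\le m_1/2$. Let $U$ consist of the $qJ$ vertices of $K_\rho$ in the first $q$ rows. Choose a set $V$ of $qJ$ vertices of $K_\rho\setminus U$ column by column from the left, including a vertex in row $m_1$. Since $J\le2(m_1-q)$, the set $V$ meets at most $2q$ columns of $K_\rho$. It therefore lies in the first $4q$ grid columns.

Send robots from $U$ onto $V$ and from $V$ onto $U$, with one of them going from row $1$ to row $m_1$. That robot forces the middle period to last at least $m_1-1-2b$ steps.

After the first period, the robots from $U$ lie in the first $q+b$ rows. One of them is therefore in a column numbered at least $qJ/(q+b)\ge J-bJ/q$. The middle period changes its column by at most $b$, so the last period lasts at least
$$J-bJ/q-b-4q=J-O(\sqrt{bm_2})$$
steps. The same argument, applied to the reversed plan and the robots with goals in $U$, gives this bound for the first period. Adding the three bounds proves the claim. ∎

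More phases may help above density $\frac12$. On a full table, however, no number of row and column phases reaches the diameter.

**Proposition 12** (Full Tables). *Let $m$ be divisible by $24$. Some permutation of a full $m\times m$ table needs at least $13m/6-2$ rounds if each round acts only on rows or only on columns.*

*Proof.* Let $Q$ be the set of cells $(y,x)$ with $x,y\le m/2$. Assign goals to its items as follows.

1. Items with $x,y\le m/3$ go to the cells with $x,y>2m/3$. The item at $(1,1)$ goes to $(m,m)$.
2. The $m^2/12$ items of $Q$ with $y>m/3$ go to the $m^2/12$ cells with $y>7m/8$ and $x\le2m/3$.
3. The remaining $m^2/18$ items of $Q$, which have $x>m/3$, go to cells with $x>7m/8$ and $y\le2m/3$.

The three goal regions are disjoint, so this extends to a permutation. The item starting at $(1,1)$ forces at least $m-1$ rounds of each kind.

Consider the first moment at which $m/2-1$ rounds of one kind have been performed. The table is full, so some item occupies $(1,1)$, and this item must have started in $Q$. If it is of the first type, it still needs at least $2m/3$ rounds of each kind. One kind then occurs at least $7m/6-1$ times in total.

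Otherwise, the item has moved at least $m/3$ along one axis and must move at least $7m/8$ back along it. That kind of round then occurs more than $7m/6$ times. In both cases the total is at least $(7m/6-1)+(m-1)$. ∎

## VI. Conclusion and Discussion

For evenly spread robots occupying half of a grid, the worst assignment takes the diameter of the grid plus at most a constant, and such a plan can be found in polynomial time. The factor $1.5$ of Rubik Table planning is therefore avoidable without leaving its three-phase structure. Above half density, that structure costs $m_1+2\rho m_2$ up to lower-order terms. Several questions remain.

**Higher densities.** Do $m_1+m_2+o(m_1)$ steps suffice at every density? Propositions 11 and 12 restrict only the form of a plan. They suggest that a positive answer at full density must mix horizontal and vertical traffic.

**Unbalanced configurations.** RTS pays for spreading the robots separately from routing them. When robots are packed into a corner, spreading also brings many of them closer to their goals. We do not know how to exploit this at density $\frac12$.

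**Obstacles and realistic robots.** Lemma 3 needs adjacent table rows to share a lane, so it does not apply directly to the parcel sorting layouts of [3]. It also keeps idle robots moving between lanes, which is undesirable when turning is slow. Theorem 7 is independent of this motion pattern and could be paired with other shuffles.

**Implementation.** We have not optimized the additive constant or run simulations. It would be useful to compare stable matchings with the bottleneck assignment heuristic of [3] on grids of practical size.
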